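\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\pare}[1]{\left( #1 \right)}
\newcommand{\inprod}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Convergence Proof for\\ Distributed Personalized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Deng, Kamani, Mahdavinia and Mahdavi for Personalized Empirical Risk Minimization (PERM). Their method runs Local SGD to estimate mixing parameters, and then shuffled SGD to train a model for each client. We derive the convergence of both stages from one lemma on the mean and the variance of a run of SGD steps. The proof needs no matrix products, no concentration inequality and no separate analysis of Local SGD. The guarantee holds for every order of the clients, where the original holds with high probability. The same lemma also covers the single loop version of the method.
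\end{abstract}

\section{Introduction}

When the clients of a federated system hold different data, a shared model may suit none of them. In \textit{Personalized Empirical Risk Minimization} (PERM), Deng, Kamani, Mahdavinia and Mahdavi~\cite{deng} give each client its own mixture of the local losses. The mixture is estimated at a global model trained by Local SGD~\cite{stich}, and is then minimized by passing the client's model from device to device. Their main result~\cite[Theorem~2]{deng} says that the output converges to the optimum of the ideal mixture, although only the estimated mixture is ever optimized.

The original proof takes thirteen lemmas and three propositions, and treats the two stages by unrelated arguments. For \textit{model averaging}, it follows a virtual average of the local models and imports a client drift bound from~\cite{woodworth}. For \textit{model shuffling}, it writes an epoch as nested products of Hessian-like matrices, expands the products and sums by parts twice, in the spirit of~\cite{ahn}. It then imports a concentration inequality for sampling without replacement~\cite{schneider}.

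We know of no other proof of the theorem, but lighter tools exist for parts of it. The closest work is that of Mishchenko, Khaled and Richt\'arik~\cite{mkr20,mkr22}, who compare shuffled iterates with a path of \textit{limit points} and allow one projection per epoch. They treat one exact gradient step per component. Their technique has been carried over to clients that reshuffle their local data~\cite{malinovsky}. For clients that take independent SGD steps in sequence, Li and Lyu~\cite{lilyu} bound an averaged iterate without constraints, and leave the use of that technique to future work. Sharper results on reshuffling itself appear in~\cite{liuzhou,liu26,shadow,li26}. For Local SGD, the bias of the local iterates is separated from their variance in~\cite{glasgow,wang}. A proof assembled from these works would still need one analysis for each stage. This raises the question: \textit{``Can one elementary estimate account for both model averaging and model shuffling?''}

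We show that it can. We apply the one-step inequality of~\cite{mkr20,mkr22} to the \textit{mean} of the iterate, and regard the fluctuation around the mean as a displacement of the limit point. In a few lines this bounds the mean and the variance of any run of SGD steps, in any order and with any weights. An epoch of shuffling is one such run. A round of Local SGD is an average of $N$ independent runs, so its variance is divided by $N$. What remains is a deterministic perturbation argument for the mixing parameters. We use only textbook facts about convex functions and projections. The statement in~\cite{deng} needs a few corrections, which we list after Theorem~\ref{thm:main}.

\section{The Personalized Objectives}\label{sec:setup}

There are $N$ clients. Client $j$ has $n_j$ samples and an empirical loss $f_j:\R^d\to\R$. For $\alpha$ in the simplex $\Delta_N$, put
\[
F_\alpha=\sum\nolimits_{j=1}^N\alpha(j)f_j,\qquad v^*(\alpha)=\arg\min\nolimits_{v\in\cW}F_\alpha(v).
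\]
Let $F=\frac1N\sum_jf_j$, and let $w^*$ minimize $F$ over $\cW$. Heterogeneity is measured by
\[
\zeta_{i,j}(w)=\norm{\nabla f_i(w)-\nabla f_j(w)}^2,\qquad
\zeta=\sup\nolimits_{w\in\cW}\max\nolimits_j\norm{\nabla f_j(w)-\nabla F(w)}^2 .
\]
We fix a client $i$ throughout and omit its index from models and mixing parameters. Its ideal mixing parameter $\alpha^*$ minimizes $g_i(w^*,\cdot)$ over $\Delta_N$, where $\lambda>0$ and
\[
g_i(w,\alpha)=\sum\nolimits_j\alpha(j)\zeta_{i,j}(w)+\lambda\sum\nolimits_j\alpha(j)^2/n_j .
\]
Its objective and its dissimilarity at the optimum are
\[
\Phi(\alpha,v)=c\,F_\alpha(v),\qquad \bar\zeta_i=c\,Z,\qquad\text{where } Z=\sum\nolimits_j\zeta_{i,j}(w^*).
\]
The definitions in~\cite{deng} have $c=1/N$ in both places, while the appendix there computes with $c=1$ in both. We treat both values. The quantity to be bounded, for an output $\hat v$, is
\[
\Gap=\Phi(\alpha^*,\hat v)-\Phi(\alpha^*,v^*),\qquad v^*=v^*(\alpha^*).
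\]

\begin{assumption}[Smoothness and strong convexity]\label{as:1}
Each $f_j$ is $L$-smooth and $\mu$-strongly convex on $\R^d$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:2}
Each stochastic gradient $\nabla f_j(x;\xi)$ uses a fresh independent sample, is unbiased, and satisfies $\E\norm{\nabla f_j(x;\xi)-\nabla f_j(x)}^2\le\delta^2$.
\end{assumption}
\begin{assumption}[Bounded domain and gradients]\label{as:3}
The set $\cW$ is closed and convex, has diameter $D$, and contains the initial models. On $\cW$ we have $\norm{\nabla f_j}\le G$ for all $j$.
\end{assumption}

As in~\cite{deng}, set $\kappa=L/\mu$, $\kappa_g=n_{\max}/(2\lambda)$ and $\kappa_\Phi=\sqrt NG/\mu$. We write $\cP_\cW$ for the projection onto $\cW$. The symbol $\lesssim$ hides absolute constants only.

\section{Convergence of PERM via Mean Iterates}

In this section we recall the two algorithms of~\cite{deng} and state their guarantees. The orders in which a model visits the clients are chosen independently of the samples. We fix them arbitrarily, and take expectations over the samples alone.

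\subsection{The two-stage algorithm}

\noindent\textbf{Stage 1: Model averaging.}~In round $r=0,\dots,R-1$, each client $j$ takes $K$ SGD steps on $f_j$ from $w^r$ with stepsize $\gamma$. The projected average of the results is $w^{r+1}$. The server then obtains $\hat\alpha$ by $T_\alpha$ steps of projected gradient descent on $g_i(w^R,\cdot)$ over $\Delta_N$. The stepsize is $n_{\min}/(2\lambda)$, the inverse of the smoothness constant. We put
\[
\theta=\exp(-T_\alpha\, n_{\min}/n_{\max}).
\]

\noindent\textbf{Stage 2: Model shuffling.}~In epoch $r=0,\dots,R-1$, the model $v^r$ visits every client once. Client $j$ applies $K$ SGD steps on $f_j$ with stepsize $\eta N\hat\alpha(j)$. The projection of the result is $v^{r+1}$. The output is
\begin{equation}\label{eq:output}
\hat v=\cP_\cW\pare{v^R-\tfrac1L\nabla_v\Phi(\hat\alpha,v^R)}.
\end{equation}

We allow any $R\ge2$, and any stepsizes and number $\ell$ such that
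\begin{equation}\label{eq:steps}
2\log R\le\mu RK\gamma\le\ell,\qquad 2\log R\le\mu RNK\eta\le\ell .
\end{equation}
In particular $\ell>1$. The choices $\gamma=\frac{2\log(RK)}{\mu RK}$ and $\eta=\frac{4\log(\sqrt{NK}R)}{\mu NKR}$, which follow~\cite{deng}, give $\ell=O(\log(NKR))$. One bound covers both stages.

\begin{proposition}\label{prop:both}
Let Assumptions~\ref{as:1}--\ref{as:3} and~\eqref{eq:steps} hold, and let $R\ge\kappa N\ell$. Then
\[
\E\norm{w^R-w^*}^2\le6\,\cE_N,\qquad \E\norm{v^R-v^*(\hat\alpha)}^2\le6\,\cE_1,\qquad\text{where }
\cE_m=\frac{\ell^2\kappa G^2}{\mu^2R^2}+\frac{\ell\,\delta^2}{\mu^2mKR}.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} and~\eqref{eq:steps} hold. Let either $c=1/N$, or $c=1$ and $R\ge\kappa N\ell$. Then for every client $i$ and all visiting orders, the two-stage algorithm satisfies
\[
\E[\Gap]\lesssim\frac{\ell^2N\kappa LG^2}{\mu^2R^2}+\frac{\ell L\delta^2}{\mu^2KR}
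+\kappa_\Phi^2L\pare{\theta^2+\kappa_g^2\bar\zeta_iL^2\pare{\frac{\ell^2\kappa\zeta}{\mu^2R^2}+\frac{\ell\,\delta^2}{\mu^2NKR}}}.
\]
\end{theorem}

This implies the bound of~\cite[Theorem~2]{deng}. The group of terms multiplying $\kappa_\Phi^2L$ is the same as there. In place of our first two terms, that theorem has, with probability $1-p$ over the orders and up to logarithms,
\[
\frac{LD^2}{NKR^2}+\frac{(L^4+N)\,NLG^2\log(1/p)}{\mu^4R^2}+\frac{L\delta^2}{\mu^2R}.
\]
This dominates our two terms for $p\le1/2$, because $\kappa/\mu^2\le L^2/\mu^4\le(L^4+N)/\mu^4$. So the failure probability disappears and the noise term gains a factor $K$. As in~\cite{deng}, accuracy $\epsilon$ is reached with $R=\tilde O(1/\epsilon)$ and $T_\alpha=O(\log(1/\epsilon))$.

\medskip
\noindent\textbf{Corrections to the printed statement.}~In this comparison we read the statement in~\cite{deng} as its own proof does.
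\begin{enumerate}
\item The printed $\eta$ lacks the factor $1/(NK)$ used in the proof. The proof also places every term under $\tilde O$, and uses the variance bound at iterates outside $\cW$.
\item The printed $\zeta^2$ comes from the notation of~\cite{woodworth}. It stands for the squared norm that~\cite{deng} defines as $\zeta$.
\item The printed $\exp(-T_\alpha/\kappa_g)$ takes $\kappa_g$ to be the condition number of $g_i(w,\cdot)$. That condition number is $n_{\max}/n_{\min}$, which gives our $\theta$. The literal inequality $\theta^2\le\exp(-T_\alpha/\kappa_g)$ holds when $\lambda\le n_{\min}$.
\end{enumerate}
With the printed normalization $c=1/N$, Theorem~\ref{thm:main} holds for every $R\ge2$. For $c=1$ and $\kappa\ell\le R<\kappa N\ell$, our proof gives it with $\delta^2$ multiplied by $\kappa N\ell/R$. This reflects a lower-order term that is derived in~\cite[Lemma~6]{deng} and omitted from the theorem there. Taking $c=1$ in $\Phi$ but $c=1/N$ in $\bar\zeta_i$ would make the statement false (Appendix~\ref{app:examples}).

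The original proof passes through a bound on $\E\norm{\hat\alpha-\alpha^*}^2$ \cite[Theorem~1]{deng}. That bound drops a term of order $\norm{w^R-w^*}^4$ and fails when $\bar\zeta_i=0$ (Appendix~\ref{app:examples}). We avoid it by observing that every $v^*(\alpha)$ lies within $\sqrt Z/\mu$ of $w^*$. A large error in $\hat\alpha$ therefore costs only linearly, and second moments suffice.

\subsection{Extension to the single loop algorithm}

In the single loop algorithm, epoch $r$ of Stage 2 uses a current estimate $\alpha^r$. After the epoch, the server takes one projected step from $w^r$ to $w^{r+1}$ with stepsize $\gamma$, along the average of $M$ stochastic gradients from each client. It then computes $\alpha^{r+1}$ from $w^{r+1}$ as in Stage 1. The output is~\eqref{eq:output} with $\hat\alpha=\alpha^R$.

\begin{theorem}\label{thm:single}
In Theorem~\ref{thm:main}, replace~\eqref{eq:steps} by $3\log R\le\mu R\gamma\le\ell$ and $6\log R\le\mu RNK\eta\le\ell$. Then the single loop algorithm satisfies
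\[
\E[\Gap]\lesssim\frac{\ell^2N\kappa LG^2}{\mu^2R^2}+\frac{\ell L\delta^2}{\mu^2KR}
+\kappa_\Phi^2L\pare{\theta^2+\kappa_g^2\bar\zeta_iL^2\pare{\frac{D^2}{R}+\frac{\kappa\delta^2}{\mu^2M}}}.
\]
\end{theorem}

The stepsizes in the proof of~\cite[Theorem~3]{deng} meet these conditions. Scale the losses so that $\mu=1$. Then $D\le2G$, and Theorem~\ref{thm:single} implies that result term by term, with the corrections above. A choice of scale is needed, because the printed bound is not homogeneous in the losses and fails for small $\mu$ (Appendix~\ref{app:examples}).

\section{Discussion \& Conclusion}

Model averaging and model shuffling obey the same recursion, and differ only in the number of independent runs that are averaged. Tracking the mean iterate makes this visible and reduces the analysis of PERM to one lemma and a perturbation bound. The rate of~\cite{deng} does not depend on the randomness of the order. That randomness can improve the dependence on $N$ in related settings~\cite{mkr22,lilyu}, and we do not claim that our dependence on $N$ is optimal.

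\appendix

\section{Proof for the Two-Stage Algorithm}

We use two textbook facts. First, if $f$ is $L$-smooth and $\mu$-strongly convex on $\R^d$, then $B(x,y)=f(x)-f(y)-\inprod{\nabla f(y)}{x-y}$ satisfies~\cite[Section~2.1]{nesterov}
\begin{equation}\label{eq:bregman}
\max\left\{\tfrac\mu2\norm{x-y}^2,\ \tfrac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2\right\}\le B(x,y)\le\tfrac L2\norm{x-y}^2 .
\end{equation}
Second, projection onto a closed convex set $C$ is nonexpansive, and a minimizer $u$ of a differentiable convex $\varphi$ over $C$ satisfies $\inprod{\nabla\varphi(u)}{x-u}\ge0$ for $x\in C$. Equivalently, $\cP_C(u-h\nabla\varphi(u))=u$ for all $h\ge0$.

The assumptions give $\zeta\le4G^2$. They also give $D\le2G/\mu$, since $\mu\norm{x-y}\le\norm{\nabla f_j(x)-\nabla f_j(y)}$.

\subsection{Technical Lemmas}

The first lemma is the one-step estimate of~\cite{mkr20,mkr22}, written for an arbitrary vector $b$.

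\begin{lemma}[One step]\label{lem:step}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0\le h\le1/L$. For all $x,u,b\in\R^d$,
\[
\norm{b-h(\nabla f(x)-\nabla f(u))}^2\le(1-\mu h)\norm b^2+hL\norm{x-b-u}^2 .
\]
In particular, taking $b=x-u$, the map $x\mapsto x-h\nabla f(x)$ is nonexpansive.
\end{lemma}
\begin{proof}
Put $a=\nabla f(x)-\nabla f(u)$ and $y=x-b$. By the definition of $B$ and~\eqref{eq:bregman},
\[
\inprod ab=B(y,x)+B(x,u)-B(y,u)\ge\tfrac\mu2\norm b^2+\tfrac1{2L}\norm a^2-\tfrac L2\norm{y-u}^2 .
\]
Insert this into $\norm{b-ha}^2=\norm b^2-2h\inprod ab+h^2\norm a^2$ and use $h^2\le h/L$.
\end{proof}

For a random vector $x$, let $\Var(x)=\E\norm{x-\E x}^2=\min_a\E\norm{x-a}^2$.

\begin{lemma}[One run]\label{lem:run}
Fix $x_0\in\R^d$, $u\in\cW$, indices $j_0,\dots,j_{\tau-1}$, and stepsizes $h_t\in[0,H/K]$ with $\sum_{t<\tau}h_t=H\le1/L$. Let
\[
x_{t+1}=x_t-h_t\nabla f_{j_t}(x_t;\xi_t),\qquad y_{t+1}=y_t-h_t\nabla f_{j_t}(u),\qquad y_0=u .
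\]
Then
\[
\Var(x_\tau)\le\frac{H^2\delta^2}K,\qquad
\norm{\E x_\tau-y_\tau}^2\le e^{-\mu H}\norm{x_0-u}^2+LH^3\pare{G^2+\frac{\delta^2}K}.
\]
\end{lemma}
\begin{proof}
A nonexpansive map does not increase variance, and the noise has conditional mean zero. Hence $\Var(x_{t+1})\le\Var(x_t)+h_t^2\delta^2$, and so $\Var(x_t)\le H^2\delta^2/K$ for all $t\le\tau$.

Let $b_t=\E x_t-y_t$. Then $b_{t+1}=\E\left[b_t-h_t(\nabla f_{j_t}(x_t)-\nabla f_{j_t}(u))\right]$. Jensen's inequality and Lemma~\ref{lem:step} give
\[
\norm{b_{t+1}}^2\le(1-\mu h_t)\norm{b_t}^2+h_tL\,\E\norm{(x_t-\E x_t)+(y_t-u)}^2 .
\]
The last expectation equals $\Var(x_t)+\norm{y_t-u}^2\le H^2\delta^2/K+H^2G^2$. Iterate over $t$.
\end{proof}

The remaining lemma is deterministic. Its stability estimate~\eqref{eq:stable} is standard (see~\cite{lin}), and part (b) follows the computation in~\cite[Lemma~3]{deng}.

\begin{lemma}[Sensitivity]\label{lem:sens}
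Let $\hat\alpha$ be computed from a point $w\in\cW$ as in Stage~1. Put $\varepsilon=\norm{w-w^*}$ and $\psi=F_{\alpha^*}-F_{\hat\alpha}$. For every $\alpha\in\Delta_N$:
\begin{enumerate}
\item[(a)] $\norm{v^*(\alpha)-w^*}\le\sqrt Z/\mu$;
\item[(b)] $\norm{\hat\alpha-\alpha^*}_1\le\sqrt{2N}\,\theta+4\sqrt N\kappa_gL\varepsilon\,\min\{\sqrt Z+\sqrt NL\varepsilon,\ 2\sqrt NG\}$;
\item[(c)] $\norm{\nabla\psi(v^*(\alpha))}\le\min\{\sqrt\zeta,\ 3\kappa\sqrt Z\}\,\norm{\hat\alpha-\alpha^*}_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_1,u_2$ minimize convex functions $\varphi_1,\varphi_2$ over the same convex set, with $\varphi_1$ being $\nu$-strongly convex. The two optimality conditions give
\[
\nu\norm{u_2-u_1}^2\le\inprod{\nabla\varphi_1(u_2)-\nabla\varphi_1(u_1)}{u_2-u_1}\le\inprod{\nabla\varphi_1(u_2)-\nabla\varphi_2(u_2)}{u_2-u_1},
\]
and therefore
\begin{equation}\label{eq:stable}
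\nu\norm{u_2-u_1}\le\norm{\nabla\varphi_1(u_2)-\nabla\varphi_2(u_2)} .
\end{equation}

(a) Apply~\eqref{eq:stable} to $F_\alpha$ and $F$. The right side is the norm of $\sum_j(\alpha(j)-\frac1N)(\nabla f_j(w^*)-\nabla f_i(w^*))$. It is at most $\sqrt Z$, because $\sum_j(\alpha(j)-\frac1N)^2\le1$.

(b) The Hessian of $g_i(w,\cdot)$ is $\mathrm{diag}(2\lambda/n_j)$. Each projected gradient step thus contracts by $1-n_{\min}/n_{\max}$, and $\hat\alpha$ is within $\sqrt2\,\theta$ of the minimizer. By~\eqref{eq:stable} with $\nu=1/\kappa_g$, this minimizer is within $\kappa_g\norm{(\zeta_{i,j}(w)-\zeta_{i,j}(w^*))_j}$ of $\alpha^*$. Since $\sqrt{\zeta_{i,j}}$ is $2L$-Lipschitz and at most $2G$ on $\cW$,
\[
|\zeta_{i,j}(w)-\zeta_{i,j}(w^*)|\le4L\varepsilon\min\Big\{\sqrt{\zeta_{i,j}(w^*)}+L\varepsilon,\ 2G\Big\}.
\]
Take the Euclidean norm over $j$ and use $\norm\cdot_1\le\sqrt N\norm\cdot$.

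(c) Let $x=v^*(\alpha)$. For any vector $a$ we have $\nabla\psi(x)=\sum_j(\alpha^*(j)-\hat\alpha(j))(\nabla f_j(x)-a)$. The choice $a=\nabla F(x)$ gives the first bound. The choice $a=\nabla f_i(x)$ gives the second, since $\sqrt{\zeta_{i,j}(x)}\le\sqrt Z+2L\norm{x-w^*}\le3\kappa\sqrt Z$ by (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:both}}

In either stage, the next model $x^{r+1}$ is the projected average of $m$ runs that start at the current model $x^r$ and are independent given $x^r$. In Stage 2 we condition on $\hat\alpha$ throughout. The parameters of Lemma~\ref{lem:run} are as follows.
\[
\begin{array}{l|cccc}
 & m & H & \text{objective }\varphi & \text{minimizer }u\\ \hline
\text{Stage 1} & N & \gamma K & F & w^*\\
\text{Stage 2} & 1 & \eta NK & F_{\hat\alpha} & v^*(\hat\alpha)
\end{array}
\]
In both rows $h_t\le H/K$ and $H\le\ell/(\mu R)\le1/(NL)$. Whatever the visiting order, the $m$ points $y_\tau$ average to $u-H\nabla\varphi(u)$, which projects to $u$. Use nonexpansiveness, split the mean square into squared mean and variance, and apply Lemma~\ref{lem:run} to each run:
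\[
\E\left[\norm{x^{r+1}-u}^2\,\middle|\,x^r\right]\le e^{-\mu H}\norm{x^r-u}^2+LH^3G^2+(1+mLH)\frac{H^2\delta^2}{mK}.
\]
Since $mLH\le1$ and $\sum_{r\ge0}e^{-\mu Hr}\le2/(\mu H)$,
\[
\E\norm{x^R-u}^2\le e^{-\mu HR}D^2+2\kappa H^2G^2+\frac{4H\delta^2}{\mu mK}\le6\,\cE_m ,
\]
where the last step uses~\eqref{eq:steps} and $D\le2G/\mu$. \qed

\medskip
If $\kappa\ell\le R<\kappa N\ell$, we still have $H\le1/L$ and $mLH\le\kappa N\ell/R$. The same lines then prove the proposition with $\delta^2$ multiplied by $\kappa N\ell/R$.

\subsection{Proof of Theorem~\ref{thm:main}}

If $c=1/N$ and $R<\kappa N\ell$, there is nothing to prove, because
\begin{equation}\label{eq:trivial}
\Gap\le\frac{GD}N\le\frac{2G^2}{\mu N}\le\frac{2\ell^2N\kappa LG^2}{\mu^2R^2}.
\end{equation}
So let $R\ge\kappa N\ell$. We use the notation of Lemma~\ref{lem:sens} with $w=w^R$.

\medskip\noindent\textbf{The output step.}~The point $\hat v$ minimizes over $\cW$ the $L$-strongly convex function
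\[
Q(x)=\Phi(\hat\alpha,v^R)+\inprod{\nabla_v\Phi(\hat\alpha,v^R)}{x-v^R}+\tfrac L2\norm{x-v^R}^2,
\]
and $\Phi(\hat\alpha,x)\le Q(x)\le\Phi(\hat\alpha,x)+\frac L2\norm{x-v^R}^2$. Hence for $x\in\cW$,
\begin{equation}\label{eq:prox}
\Phi(\hat\alpha,\hat v)-\Phi(\hat\alpha,x)\le\tfrac L2\norm{v^R-x}^2-\tfrac L2\norm{\hat v-x}^2 .
\end{equation}
By~\eqref{eq:bregman}, $\psi(\hat v)-\psi(x)\le\inprod{\nabla\psi(x)}{\hat v-x}+\frac{L-\mu}2\norm{\hat v-x}^2$. Adding $c\le1$ times this inequality gives
\begin{equation}\label{eq:out}
\Phi(\alpha^*,\hat v)-\Phi(\alpha^*,x)\le\tfrac L2\norm{v^R-x}^2+c\norm{\nabla\psi(x)}\norm{\hat v-x}-\tfrac{c\mu}2\norm{\hat v-x}^2 .
\end{equation}

\noindent\textbf{The cost of a wrong mixture.}~Put $\tilde v=v^*(\hat\alpha)$, $\rho=\norm{v^R-\tilde v}$ and $s=\norm{\nabla\psi(\tilde v)}$. At $x=\tilde v$, inequality~\eqref{eq:prox} shows that $\norm{\hat v-\tilde v}\le\rho$. Then~\eqref{eq:out} gives
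\[
\Phi(\alpha^*,\hat v)-\Phi(\alpha^*,\tilde v)\le L\rho^2+\frac{c\,s^2}{2L}.
\]
By convexity and the optimality of $\tilde v$ for $F_{\hat\alpha}$,
\[
F_{\alpha^*}(\tilde v)-F_{\alpha^*}(v^*)\le\inprod{\nabla\psi(\tilde v)}{\tilde v-v^*}\le\frac s\mu\min\{s,2\sqrt Z\},
\]
where we bounded $\norm{\tilde v-v^*}$ by~\eqref{eq:stable} and by Lemma~\ref{lem:sens}(a). Lemma~\ref{lem:sens}(c) gives $s\le6\kappa\sqrt Z$, so $s/(2L)\le\min\{s,3\sqrt Z\}/\mu$. Altogether,
\begin{equation}\label{eq:gap}
\Gap\le L\rho^2+\frac{2c}\mu\,s\min\{s,3\sqrt Z\}.
\end{equation}

\noindent\textbf{Conclusion.}~By Lemma~\ref{lem:sens}(b) and (c), $s\le s_1+s_2$, where
\[
s_1=\sqrt{2N\zeta}\,\theta+\beta\sqrt Z\,\varepsilon,\qquad s_2=\beta\sqrt NL\,\varepsilon^2,\qquad\beta=4\kappa_gL\sqrt{N\zeta}.
\]
Either $s\le2s_1$ or $s\le2s_2$. Together with $2\beta\sqrt{ZN}L\le\kappa\beta^2Z+\mu NL$, this yields
\[
s\min\{s,3\sqrt Z\}\le4s_1^2+6s_2\sqrt Z\lesssim N\zeta\theta^2+(\kappa\beta^2Z+\mu NL)\,\varepsilon^2 .
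\]
Insert this into~\eqref{eq:gap}, recall that $cZ=\bar\zeta_i$, and apply Proposition~\ref{prop:both}:
\[
\E[\Gap]\lesssim L\cE_1+NL\cE_N+\frac{NL}{\mu^2}\pare{\zeta\theta^2+\kappa_g^2\bar\zeta_iL^2\,\zeta\cE_N}.
\]
The sum $L\cE_1+NL\cE_N$ gives the first two terms of the theorem. The others follow from $\zeta\le4G^2$, which also gives
\[
\zeta\cE_N\le4G^2\pare{\frac{\ell^2\kappa\zeta}{\mu^2R^2}+\frac{\ell\,\delta^2}{\mu^2NKR}}.
\]
This completes the proof. \qed

\section{Proof for the Single Loop Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By~\eqref{eq:trivial} we may assume $R\ge\kappa N\ell$. Then $\gamma$ and $H=\eta NK$ are at most $1/L$. Put $q=R^{-3/R}$. The stepsize conditions give $q\ge1/2$, $e^{-\mu\gamma}\le q$ and $e^{-\mu H/2}\le q$.

Let $\varepsilon_r=\norm{w^r-w^*}$. Since $w^*=\cP_\cW(w^*-\gamma\nabla F(w^*))$, Lemma~\ref{lem:step} with $b=w^r-w^*$ gives $\E\varepsilon_{r+1}^2\le(1-\mu\gamma)\E\varepsilon_r^2+\gamma^2\delta^2/(NM)$. Let $s_r=\norm{\nabla F_{\alpha^*}(v^*)-\nabla F_{\alpha^r}(v^*)}$. The recursion and Lemma~\ref{lem:sens}(b),(c) show that, for $r\ge1$,
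\begin{equation}\label{eq:sr}
\E\varepsilon_r^2\le q^rD^2+\frac{\ell\,\delta^2}{\mu^2NMR},\qquad
s_r\le\sqrt{2N\zeta}\,\theta+24\,\kappa\sqrt Z\,N\kappa_gLG\,\varepsilon_r .
\end{equation}

Given $v^r$ and $\alpha^r$, apply Lemma~\ref{lem:run} to epoch $r$ with $u=v^*$. The point $y_\tau$ is at distance $Hs_r$ from $v^*-H\nabla F_{\alpha^*}(v^*)$, which projects to $v^*$. Using $(a+Hs_r)^2\le(1+\frac{\mu H}2)a^2+3Hs_r^2/\mu$ with $a=\norm{\E x_\tau-y_\tau}$, we obtain
\[
\E\norm{v^{r+1}-v^*}^2\le e^{-\mu H/2}\,\E\norm{v^r-v^*}^2+3\mu H\pare{\cE_1+\E s_r^2/\mu^2}.
\]
Unroll this over $1\le r<R$. The initial term is at most $q^{R-1}D^2\lesssim\cE_1$. The weights $\omega_r=\mu He^{-\mu H(R-1-r)/2}$ satisfy $\sum_r\omega_r\le4$ and $\sum_r\omega_rq^r\le\ell q^{R-1}\le2\ell/R^3$. So~\eqref{eq:sr} gives
\[
\E\norm{v^R-v^*}^2+\frac{\E s_R^2}{\mu^2}\lesssim\cE_1+\kappa_\Phi^2\pare{\theta^2+\kappa^2\kappa_g^2L^2NZ\pare{\frac{\ell D^2}{R^3}+\frac{\ell\,\delta^2}{\mu^2NMR}}}.
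\]
By~\eqref{eq:out} at $x=v^*$, we have $\Gap\le\frac L2\norm{v^R-v^*}^2+s_R^2/(2\mu)$. Thus $\E[\Gap]$ is at most $L$ times the left side above. Finally use $Z\le N\bar\zeta_i$ and $R\ge\kappa N\ell$.
\end{proof}

\section{Examples on the Printed Statements}\label{app:examples}

These examples are not used in the proofs. In each, $\cW=[-1,1]$, $K=1$, $i=1$, $n_j=\lambda=2$, the initial models are $0$, and $T_\alpha\to\infty$. The gradient noise is $\pm\delta$ with equal probability.

\medskip\noindent\textbf{The intermediate bound.}~Take $f_1=x^2$, $f_2=2x^2$ and $\delta=1$. Then $\bar\zeta_1=0$, so the bound of~\cite[Theorem~1]{deng} tends to $0$. But $\hat\alpha\ne\alpha^*$ whenever $w^R\ne0$, which has positive probability.

\medskip\noindent\textbf{Mixed normalization.}~Take $N$ large and odd, $R=N^3$ and $\delta=1$. Let $f_1'(x)=2x$ and $f_j'(x)=3x+\sigma_j$ for $j\ge2$, where the signs $\sigma_j=\pm1$ sum to zero. Then $w^*=v^*=0$. Write $w=w^R$. If $|w|\le1/(4N)$, then $\hat\alpha(j)=\frac{1-w^2}{2N}-\sigma_jw$ for $j\ge2$, so $|v^*(\hat\alpha)|\ge(N-1)|w|/3$.

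The projection is never active in Stage 1, so $w$ is a weighted sum of independent signs. We have $\E w^2=\Theta(\gamma/N)$ and $\E w^4\le3(\E w^2)^2$, and the event $|w|>1/(4N)$ contributes a vanishing fraction of $\E w^2$. Hence $\E|v^*(\hat\alpha)|^2\gtrsim N/R$. Proposition~\ref{prop:both} and~\eqref{eq:prox} give $\E|\hat v-v^*(\hat\alpha)|^2=\tilde O(1/R)$. For $\Phi=F_\alpha$ it follows that $\E[\Gap]\ge\E\hat v^2\gtrsim N/R$. With $\bar\zeta_1=Z/N$, however, the bound of~\cite[Theorem~2]{deng} would be $\tilde O(1/R)$.

\medskip\noindent\textbf{Scale in the single loop bound.}~Take $N=1$, $f_1=\mu x^2/2$, $L=2\mu$ and $\delta=\mu$. Then $\hat v=v^R/2$ and $\Var(v^R)\gtrsim\mu\eta\gtrsim1/R$, so $\E[\Gap]\gtrsim\mu/R$. The bound printed in~\cite[Theorem~3]{deng} is $\tilde O(\mu/R^2+\mu^2/R)$, which is smaller for $\mu=1/R$ and large $R$.

\end{document}
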